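\documentclass[final,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\FP}{\widetilde{\mathcal{P}}}
\newcommand{\low}{\underline{apr}}
\newcommand{\upp}{\overline{apr}}
\DeclareMathOperator{\inc}{inc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\begin{frontmatter}
\title{Sharp Granularity Conditions and Granular Weighted Models for Fuzzy Quantifier-Based Fuzzy Rough Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fuzzy rough approximation is granularly representable if it is a union of fuzzy granules, in which case it can be read as a system of decision rules. Choquet-based approximations are known to have this property for D-convex left-continuous t-norms, and Sugeno-based approximations for all left-continuous t-norms. In this paper, we sharpen both results and extend them to weighted models. First, for every left-continuous t-norm, we show that the worst-case inconsistency of Choquet-based approximations over all finite universes equals the convexity defect of the t-norm. The upper bound holds for a much larger class of quantifiers. Second, on universes with at least three elements, Sugeno integrals are the only idempotent unary quantifiers that give granular approximations for all left-continuous t-norms. Third, we answer a question of Theerens and Cornelis by constructing a Sugeno model that is weighted by its first argument, evaluates proportions correctly on crisp data, and is granular for every left-continuous t-norm. In contrast, for nilpotent t-norms and continuous RIM quantifiers, no Choquet model with continuous weights is both proportional and granular on large universes.
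\end{abstract}
\end{frontmatter}

\section{Introduction}
Rough sets \cite{pawlak} describe a concept in inconsistent data by enclosing it between a lower and an upper approximation. Fuzzy rough sets (FRS) \cite{dubois} do the same when both the concept and the indiscernibility of objects are matters of degree.

The classical approximations rely on the universal and existential quantifiers, so one mislabelled object can change them completely. Fuzzy quantifier-based fuzzy rough sets (FQFRS) \cite{fqfrs} avoid this by using quantifiers such as ``most'' and ``some''. In the ordered weighted average (OWA) model \cite{owa} and the Choquet model \cite{choquet}, ``most'' refers to a fixed measure on the whole universe. In the weighted models WOWA and YWI \cite{fqfrs}, it refers to the neighbourhood of the object under consideration, as it does in the sentence ``most objects similar to $y$ belong to $A$''.

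For rule induction, an approximation should also be granularly representable \cite{degang}, meaning that it is a union of elementary fuzzy sets, each of which encodes one rule. This is equivalent to the absence of inconsistencies. The property can be imposed directly, as in granular variable precision FRS \cite{wanghu} or in the optimization approach of \cite{granapprox}. For a model given by a quantifier, it has to be proved.

Palangeti\'c et al.\ \cite{palangetic} proved it for OWA-based FRS with a D-convex left-continuous t-norm. Theerens and Cornelis \cite{source}, whose work is the closest to ours, extended this to Choquet-based FRS, and showed that Sugeno-based FRS need only left-continuity. Both theorems give sufficient conditions for one particular integral. They also found counterexamples for WOWA and YWI, and asked whether a model that is weighted by its first argument can be granular at all.

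In this paper, we replace the convexity hypothesis by an exact formula. For every left-continuous t-norm, the worst-case inconsistency of Choquet-based FRS over all finite universes is the convexity defect of the t-norm (Theorem~\ref{thm:defect}). The upper bound holds for all \emph{doubly subhomogeneous} quantifiers. Among the non-decreasing quantifiers that ignore at least one object, these are exactly the ones that are granular for all D-convex left-continuous t-norms (Theorem~\ref{thm:class}). Among the idempotent quantifiers on at least three objects, only Sugeno integrals are granular for all left-continuous t-norms (Theorem~\ref{thm:sugeno}). We then answer the question of \cite{source} affirmatively, with models that coincide with WOWA for crisp relations (Theorem~\ref{thm:voting}). One of them is a weighted Sugeno integral. It has no Choquet counterpart with continuous weights if the t-norm is nilpotent, the RIM quantifier is continuous and the universe is large (Theorem~\ref{thm:impossible}).

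Section~\ref{sec:prelim} collects the background that we need. Sections~\ref{sec:choquet} and~\ref{sec:sugeno} treat the Choquet and the Sugeno case, and Section~\ref{sec:weighted} treats weighted models. Section~\ref{sec:conclusion} contains conclusions and open problems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Fuzzy rough sets and granular representability}
All universes are finite and non-empty. We write $\FP(X)=[0,1]^X$, identify crisp sets with their indicator functions, and put $|A|=\sum_{x}A(x)$. Operations and inequalities are applied to fuzzy sets pointwise. A fuzzy set is \emph{normal} if it takes the value $1$.

Throughout, $\T$ is a left-continuous t-norm and $\I$ is its residual implicator, so that $\T(a,b)\le c$ if and only if $b\le\I(a,c)$ \cite{klement}. In particular,
\[
\T(a,\I(a,b))\le b\le \I(a,\T(a,b)),\qquad \I(1,b)=b,\qquad \I(0,b)=\I(a,1)=1.
\]
The t-norm is \emph{D-convex} if $\T(r,\cdot)$ is convex for every $r$.

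A \emph{$\T$-equivalence relation} is a reflexive and symmetric $R\in\FP(X\times X)$ such that $\T(R(x,y),R(y,z))\le R(x,z)$ for all $x,y,z$. Its foresets are the normal fuzzy sets $Ry=R(\cdot,y)$. For $S\subseteq X$ and $r\in[0,1]$, let $R_{S,r}(x,y)=r$ if exactly one of $x,y$ lies in $S$, and $R_{S,r}(x,y)=1$ otherwise. This is a $\T$-equivalence relation for every $\T$.

The classical approximations \cite{radzikowska} of $A\in\FP(X)$ are
\[
\low_R(A)(y)=\min_{x}\I(R(x,y),A(x)),\qquad \upp_R(A)(y)=\max_{x}\T(R(x,y),A(x)).
\]
The fuzzy sets $R_\lambda(x)=\T(\lambda,Rx)$ with $\lambda\in[0,1]$ are called \emph{granules}. A fuzzy set is \emph{granularly representable}, or briefly \emph{granular}, if it is the union of the granules that it contains.

\begin{prop}[\cite{degang}; see also \cite{granapprox,source}]\label{prop:consistent}
Let $R$ be a $\T$-equivalence relation. A fuzzy set $A$ is granular if and only if $\T(R(y,z),A(y))\le A(z)$ for all $y,z\in X$. In that case $\low_R(A)=A=\upp_R(A)$.
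\end{prop}

Hence finite unions and intersections of granular sets are granular. We measure the failure of granularity by the \emph{inconsistency}
\[
\inc_R(A)=\max_{y,z\in X}\big[\T(R(y,z),A(y))-A(z)\big].
\]
It is non-negative, and it is zero exactly when $A$ is granular. The next fact is standard.

\begin{prop}\label{prop:atoms}
Let $R$ be a $\T$-equivalence relation, $x\in X$ and $a\in[0,1]$. Then $y\mapsto\T(R(x,y),a)$ and $y\mapsto\I(R(x,y),a)$ are granular.
\end{prop}
\begin{proof}
Transitivity and symmetry give $\T(R(y,z),\T(R(x,y),a))\le\T(R(x,z),a)$ and
\[
\T\big(R(x,z),\T(R(y,z),\I(R(x,y),a))\big)\le\T\big(R(x,y),\I(R(x,y),a)\big)\le a.
\]
Apply residuation to the latter inequality, and use Proposition~\ref{prop:consistent}.
\end{proof}

An \emph{automorphism} is an increasing bijection $\theta$ of $[0,1]$. The \emph{nilpotent} t-norms and their residual implicators are exactly the operations
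\[
\T_\theta(a,b)=\theta^{-1}\big(\max(0,\theta a+\theta b-1)\big),\qquad
\I_\theta(a,b)=\theta^{-1}\big(\min(1,1-\theta a+\theta b)\big),
\]
where $\theta a$ stands for $\theta(a)$ \cite{klement}. The identity gives the \L ukasiewicz t-norm. A relation $R$ is a $\T_\theta$-equivalence relation if and only if $1-\theta R$ is a pseudometric, and then $A$ is granular if and only if
\begin{equation}\label{eq:lip}
|\theta A(y)-\theta A(z)|\le 1-\theta R(y,z)\qquad\text{for all }y,z\in X.
\end{equation}

\subsection{Choquet and Sugeno integrals}
A \emph{monotone measure} on a finite set $Y$ is a non-decreasing set function $\mu$ with $\mu(\emptyset)=0$ and $\mu(Y)=1$. The Choquet and Sugeno integrals \cite{wangklir} of $f\in\FP(Y)$ are
\begin{align}
\int f\diff\mu&=\int_0^1\mu(\{f\ge s\})\diff s,\label{eq:choquet}\\
\fint f\diff\mu&=\sup_{0<s\le1}\min\big(s,\mu(\{f\ge s\})\big)=\max_{E\subseteq Y}\min\Big(\mu(E),\min_{x\in E}f(x)\Big),\label{eq:sugeno}
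\end{align}
where an empty minimum is $1$. Both lie between $\mu(\{f=1\})$ and $\mu(\{f>0\})$.

A \emph{regular increasing monotone (RIM) quantifier} is a non-decreasing map $\Lambda:[0,1]\to[0,1]$ with $\Lambda(0)=0$ and $\Lambda(1)=1$. Its OWA operator is the Choquet integral with respect to $E\mapsto\Lambda(|E|/|Y|)$.

\subsection{Fuzzy quantifier-based fuzzy rough sets}
Unary and binary fuzzy quantifiers on $X$ are maps $F:\FP(X)\to[0,1]$ and $Q:\FP(X)^2\to[0,1]$. The FQFRS approximations \cite{fqfrs} are
\[
\low_{R,Q}(A)(y)=Q(Ry,A),\qquad \upp_{R,F}(A)(y)=F(\T(Ry,A)).
\]
Since foresets are normal, we only specify $Q(B,A)$ for normal $B$. A unary quantifier also gives the lower approximation
\[
\low_{R,F}(A)(y)=F(\I(Ry,A)).
\]
OWA-, Choquet- and Sugeno-based FRS arise when $F$ is the corresponding operator. We call $F$ \emph{idempotent} if it maps each constant fuzzy set to its value. We say that a lower or upper approximation is \emph{granular for $\T$} if it produces a granular set for every $\T$-equivalence relation $R$ on $X$ and every $A\in\FP(X)$.

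\begin{thm}[\cite{source}]\label{thm:source}
Choquet-based approximations are granular for every D-convex left-continuous t-norm. Sugeno-based approximations are granular for every left-continuous t-norm.
\end{thm}

We formalize the weighting on the first argument discussed in \cite{source} as follows.

\begin{defn}\label{def:weighted}
Let a monotone measure $\mu_B$ on $X$ be given for each normal $B\in\FP(X)$. The quantifiers
\[
Q(B,A)=\int\I(B,A)\diff\mu_B\qquad\text{and}\qquad Q(B,A)=\fint\I(B,A)\diff\mu_B
\]
are called a \emph{weighted Choquet model} and a \emph{weighted Sugeno model}. They have \emph{continuous weights} if $B\mapsto\mu_B(E)$ is continuous for each $E\subseteq X$. A binary quantifier $Q$ is \emph{$\Lambda$-proportional} if $Q(B,A)=\Lambda(|A\cap B|/|B|)$ for all crisp $A$ and all non-empty crisp $B$.
\end{defn}

The models WOWAC and WOWAS are the weighted Choquet and Sugeno models with $\mu_B(E)=\Lambda(\sum_{x\in E}B(x)/|B|)$. The YWI models replace the numerator by the sum of the $|E|$ smallest values of $B$. All of them are $\Lambda$-proportional, and they have continuous weights when $\Lambda$ is continuous.

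\section{Granularity of Choquet-based and subhomogeneous models}\label{sec:choquet}
In this section, we remove the convexity hypothesis from the first part of Theorem~\ref{thm:source} and identify the property of the Choquet integral on which that result depends. As in \cite{palangetic,source}, the main tool is an inequality of Jensen type.

\begin{defn}
The \emph{convexity defect} of $\T$ is
\[
\delta(\T)=\sup_{r,a,b,w\in[0,1]}\big[\T(r,wa+(1-w)b)-w\T(r,a)-(1-w)\T(r,b)\big].
\]
\end{defn}
Thus $\delta(\T)\ge0$, with equality exactly when $\T$ is D-convex.

\begin{defn}
A unary quantifier $F$ is \emph{doubly subhomogeneous} if it is non-decreasing and
\[
\kappa F(f)\le F(\kappa f),\qquad F(\kappa f+1-\kappa)\le\kappa F(f)+1-\kappa
\]
for all fuzzy sets $f$ and all $\kappa\in(0,1]$.
\end{defn}
The first inequality is the usual subhomogeneity of $F$, and the second is that of its dual $f\mapsto1-F(1-f)$. Choquet integrals satisfy both with equality. Constants, projections, minima and maxima are doubly subhomogeneous, and the class is closed under composition. It therefore contains the Sugeno integrals and all nested combinations of Choquet and Sugeno integrals.

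\begin{lem}[Jensen's inequality with a defect]\label{lem:jensen}
If $F$ is doubly subhomogeneous, then for all $f$ and all $r\in[0,1]$,
\[
\T(r,F(f))\le F(\T(r,f))+\delta(\T).
\]
\end{lem}
\begin{proof}
Write $\varphi=\T(r,\cdot)$ and $\delta=\delta(\T)$. We may assume that $\varphi(F(f))>\delta$, so $F(f)>0$. By left-continuity, it suffices to prove $\varphi(c)-\delta\le F(\varphi\circ f)$ for each $c\in(0,F(f))$ with $\varphi(c)>\delta$.

For $0\le a<c<b\le1$, the definition of $\delta$ with $w=(b-c)/(b-a)$ gives
\[
\frac{\varphi(c)-\delta-\varphi(a)}{c-a}\le\frac{\varphi(b)-\varphi(c)+\delta}{b-c}.
\]
Choose $\lambda$ between the supremum of the left side and the infimum of the right side. Then $\ell(t)=\varphi(c)-\delta+\lambda(t-c)$ satisfies $\ell\le\varphi$ on $[0,1]$. Since $\ell(0)\le0<\ell(c)$, we have $\lambda>0$ and $\rho:=\ell(1)\in(0,1]$. Moreover, $\lambda=\ell(1)-\ell(0)\ge\rho$. With $\kappa=\rho/\lambda\in(0,1]$ we can write
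\[
\ell(t)=\rho\Big(1-\frac{1-t}{\kappa}\Big).
\]
The fuzzy set $h=\max(0,\ell\circ f)/\rho$ satisfies $\rho h\le\varphi\circ f$ and $f\le\kappa h+1-\kappa$. The latter gives $F(f)\le\kappa F(h)+1-\kappa$, that is, $\ell(F(f))\le\rho F(h)$. Consequently,
\[
\varphi(c)-\delta=\ell(c)\le\ell(F(f))\le\rho F(h)\le F(\rho h)\le F(\varphi\circ f).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:aggregate}
Let $R$ be a $\T$-equivalence relation on $X$, let $(A_i)_{i\in Y}$ be a finite family of granular sets, and let $F$ be a doubly subhomogeneous quantifier on $Y$. Then $H(y)=F\big((A_i(y))_{i\in Y}\big)$ satisfies $\inc_R(H)\le\delta(\T)$. If $F$ is a Sugeno integral, then $H$ is granular.
\end{lem}
\begin{proof}
Fix $y,z\in X$ and put $r=R(y,z)$, $f(i)=A_i(y)$ and $g(i)=A_i(z)$. By Proposition~\ref{prop:consistent}, $\T(r,f)\le g$. Lemma~\ref{lem:jensen} then gives $\T(r,F(f))\le F(g)+\delta(\T)$.

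For a Sugeno integral, we use instead the inequality $\T(r,F(f))\le F(\T(r,f))$ from \cite{source}. It follows from \eqref{eq:sugeno}, because $\T(r,\cdot)$ commutes with finite maxima and minima and $\T(r,\mu(E))\le\mu(E)$.
\end{proof}

\begin{thm}\label{thm:defect}
Let $\T$ be a left-continuous t-norm.
\begin{enumerate}[(a)]
\item For every doubly subhomogeneous quantifier $F$ on $X$, every $\T$-equivalence relation $R$ and every $A\in\FP(X)$,
\[
\inc_R\big(\low_{R,F}(A)\big)\le\delta(\T),\qquad\inc_R\big(\upp_{R,F}(A)\big)\le\delta(\T).
\]
\item Let $\Lambda$ be any continuous RIM quantifier, and let $F$ be its OWA operator on $X$. Then
\[
\sup_{X,R,A}\inc_R\big(\low_{R,F}(A)\big)=\sup_{X,R,A}\inc_R\big(\upp_{R,F}(A)\big)=\delta(\T),
\]
where the suprema run over all finite universes, $\T$-equivalence relations and fuzzy sets.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows from Proposition~\ref{prop:atoms} and Lemma~\ref{lem:aggregate} with $Y=X$.

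For (b), fix $r,a,b,w\in[0,1]$, where by symmetry $a\ge b$, and put $\varphi=\T(r,\cdot)$. Choose $p$ with $\Lambda(p)=w$. On a universe with $n\ge2$ elements, let $F_n$ be the OWA operator, and let $f_n$ equal $a$ at $\lfloor pn\rfloor$ elements and $b$ at the others. By \eqref{eq:choquet}, as $n\to\infty$,
\[
F_n(f_n)\to wa+(1-w)b,\qquad F_n(\varphi\circ f_n)\to w\varphi(a)+(1-w)\varphi(b).
\]
Also by \eqref{eq:choquet}, changing one value of the argument changes $F_n$ by at most
\[
\omega_n=\max_{1\le j\le n}\big[\Lambda(j/n)-\Lambda((j-1)/n)\big],
\]
and $\omega_n\to0$ by uniform continuity.

Take $y\ne z$ and $R=R_{\{z\},r}$. At all elements other than $z$, we have
\[
\T(Ry,f_n)=f_n,\qquad\T(Rz,f_n)=\varphi\circ f_n,
\]
and
\[
\I(Rz,\varphi\circ f_n)\ge f_n,\qquad\I(Ry,\varphi\circ f_n)=\varphi\circ f_n.
\]
Hence the upper approximation of $f_n$ and the lower approximation of $\varphi\circ f_n$ both have inconsistency at least
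\[
\varphi\big(\max(0,F_n(f_n)-\omega_n)\big)-F_n(\varphi\circ f_n)-\omega_n.
\]
The function $\varphi$ is non-decreasing and left-continuous, and thus lower semicontinuous. The lower limit of this expression is therefore at least $\varphi(wa+(1-w)b)-w\varphi(a)-(1-w)\varphi(b)$. Taking the supremum over $r,a,b,w$ and using (a) completes the proof.
\end{proof}

\begin{cor}\label{cor:convex}
Let $\T$ be a left-continuous t-norm and $\Lambda$ a continuous RIM quantifier. The following are equivalent:
\begin{enumerate}[(i)]
\item $\T$ is D-convex;
\item on every finite universe, both approximations of every doubly subhomogeneous quantifier are granular for $\T$;
\item on every finite universe, the OWA lower approximation of $\Lambda$ is granular for $\T$;
\item on every finite universe, the OWA upper approximation of $\Lambda$ is granular for $\T$.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem~\ref{thm:defect}, each statement is equivalent to $\delta(\T)=0$.
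\end{proof}

\begin{example}
For the minimum t-norm, $rt\le\min(r,t)\le rt+\frac14$ gives $\delta(\min)\le\frac14$. Equality is attained at $r=w=\frac12$, $a=1$, $b=0$. So the worst-case inconsistency of Choquet-based FRS for this t-norm is exactly $\frac14$.
\end{example}

The condition on the quantifier is necessary as well, provided that the quantifier is non-decreasing and ignores one object. This is the situation in which the universe contains an unlabelled test object and the quantifier ranges over the training objects.

\begin{thm}\label{thm:class}
Let $|X|\ge2$ and $z\in X$, and let $F$ be a non-decreasing quantifier on $X$ such that $F(f)$ does not depend on $f(z)$. The lower approximation of $F$ is granular for every D-convex left-continuous t-norm if and only if $F$ is doubly subhomogeneous. The same holds for the upper approximation.
\end{thm}
\begin{proof}
Sufficiency is part of Corollary~\ref{cor:convex}. For necessity, take $y\ne z$ and $R=R_{\{z\},r}$. The upper approximation of $f$ equals $F(f)$ at $y$ and $F(\T(r,f))$ at $z$. The lower approximation of $\T(r,f)$ is at least $F(f)$ at $z$ and equals $F(\T(r,f))$ at $y$. Under either hypothesis, we thus obtain
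\begin{equation}\label{eq:sub}
\T(r,F(f))\le F(\T(r,f))
\end{equation}
for all $r$, all $f$ and all D-convex left-continuous $\T$. The product t-norm gives $\kappa F(f)\le F(\kappa f)$.

For the second inequality, we use the Sugeno--Weber t-norms \cite{klement}
\[
\T^{(m)}(r,a)=\max\big(0,\,r+a-1-m(1-r)(1-a)\big),\qquad m>0,
\]
with additive generators $a\mapsto\log(1+m(1-a))$. They are continuous and D-convex. Fix $\kappa\in(0,1]$ and $h\in\FP(X)$, and let $f=\kappa h+1-\kappa$. For large $m$, the number $r=1-(1/\kappa-1)/m$ lies in $[0,1]$, and
\[
\T^{(m)}(r,a)=\max\Big(0,\,r-\frac{1-a}{\kappa}\Big).
\]
In particular, $\T^{(m)}(r,f)\le h$. Now \eqref{eq:sub} gives $r-(1-F(f))/\kappa\le F(h)$. Letting $m\to\infty$ yields $F(f)\le\kappa F(h)+1-\kappa$.
\end{proof}

\section{Granularity as a characterization of Sugeno-based models}\label{sec:sugeno}
In this section, we prove a converse to the second part of Theorem~\ref{thm:source}. We assume neither monotonicity nor continuity of the quantifier. The last step of the proof is the median decomposition of lattice polynomials \cite{marichal}. A related characterization of the Sugeno integral, by preservation of congruences, appears in \cite{halas}.

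\begin{lem}\label{lem:median}
Let $\psi:[0,1]\to[0,1]$ satisfy $|\theta\psi(a)-\theta\psi(b)|\le|\theta a-\theta b|$ for all $a,b$ and all automorphisms $\theta$. Then $\psi(0)\le\psi(1)$ and $\psi(a)=\max(\psi(0),\min(a,\psi(1)))$ for all $a$.
\end{lem}
\begin{proof}
Suppose that $a\le b$ and $\psi(a)\ne\psi(b)$. We claim that both values lie in $[a,b]$. Otherwise, the interval between them contains a non-degenerate closed interval $J$ disjoint from $[a,b]$. An automorphism that increases by more than $\frac12$ on $J$ increases by less than $\frac12$ on $[a,b]$, contrary to the hypothesis.

Apply the claim to the intervals $[0,a]$ and $[a,1]$. It shows that $\psi(a)=\psi(0)$ if either of these two values exceeds $a$, and that $\psi(a)=\psi(1)$ if either of these two values is less than $a$.

If $\psi(1)<\psi(0)$, any $a$ strictly between them would give $\psi(0)=\psi(a)=\psi(1)$. So $\psi(0)\le\psi(1)$, and the formula holds for $a<\psi(0)$ and for $a>\psi(1)$. Finally, let $\psi(0)\le a\le\psi(1)$. Then $\psi(a)>a$ would imply $\psi(a)=\psi(0)\le a$, and $\psi(a)<a$ would imply $\psi(a)=\psi(1)\ge a$. Hence $\psi(a)=a$.
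\end{proof}

\begin{lem}\label{lem:cut}
Suppose that the lower or the upper approximation of a unary quantifier $F$ is granular for $\T_\theta$.
\begin{enumerate}[(a)]
\item Let $\emptyset\ne S\subsetneq X$, $\varepsilon>0$ and $f,g\in\FP(X)$. If $\theta g=\theta f+\varepsilon$ on $S$ and $\theta g=\theta f-\varepsilon$ outside $S$, then $|\theta F(f)-\theta F(g)|\le\varepsilon$.
\item If $|X|\ge3$ and $f,g\in(0,1)^X$ differ only at $x$, then
\begin{equation}\label{eq:coordinate}
|\theta F(f)-\theta F(g)|\le|\theta f(x)-\theta g(x)|.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $R=R_{S,r}$ with $\theta r=1-\varepsilon$, and take $y\notin S$ and $z\in S$. For $A=\max(f,g)$, we have $\T_\theta(Ry,A)=f$ and $\T_\theta(Rz,A)=g$. For $A=\min(f,g)$, we have $\I_\theta(Ry,A)=g$ and $\I_\theta(Rz,A)=f$. In either case, \eqref{eq:lip} applied to the approximation gives the result.

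(b) We may write $\theta g(x)-\theta f(x)=2\varepsilon>0$. By subdividing the interval from $f(x)$ to $g(x)$ and using the triangle inequality, we may assume that $\varepsilon\le\min(\theta f(u),1-\theta f(u))$ for all $u\ne x$. Split $X\setminus\{x\}$ into non-empty sets $S_1$ and $S_2$. Define $h\in\FP(X)$ by $\theta h=\theta f+\varepsilon$ on $S_1\cup\{x\}$ and $\theta h=\theta f-\varepsilon$ on $S_2$. Then $\theta g=\theta h+\varepsilon$ on $S_2\cup\{x\}$ and $\theta g=\theta h-\varepsilon$ on $S_1$. Two applications of (a) give \eqref{eq:coordinate}.
\end{proof}

\begin{thm}\label{thm:sugeno}
Let $|X|\ge3$ and let $F$ be an idempotent unary quantifier on $X$. The following are equivalent:
\begin{enumerate}[(i)]
\item $F$ is the Sugeno integral with respect to a monotone measure;
\item both approximations of $F$ are granular for every left-continuous t-norm;
\item for every nilpotent t-norm, at least one of the two approximations of $F$ is granular.
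\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:source} shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). By Lemma~\ref{lem:cut}(b) with $\theta$ the identity, $F$ is Lipschitz on $(0,1)^X$. Let $\overline F$ be the continuous extension of this restriction to $[0,1]^X$.

We first show that $F=\overline F$. For constant fuzzy sets, this follows from idempotence. If $f$ is not constant, let $S$ be the set where it attains its minimum. Let $f_\varepsilon$ equal $f+\varepsilon$ on $S$ and $f-\varepsilon$ elsewhere. For small $\varepsilon>0$ we have $f_\varepsilon\in(0,1)^X$, and $|F(f)-F(f_\varepsilon)|\le\varepsilon$ by Lemma~\ref{lem:cut}(a). Hence $F(f)=\overline F(f)$.

So $F$ is continuous, and \eqref{eq:coordinate} extends to the closed cube for every $\theta$. Let $f_x^a$ denote $f$ with its value at $x$ replaced by $a$. Lemma~\ref{lem:median}, applied to $a\mapsto F(f_x^a)$, gives
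\[
F(f_x^0)\le F(f_x^1),\qquad F(f)=\max\big(F(f_x^0),\min(f(x),F(f_x^1))\big).
\]
By the inequality and idempotence, the restriction $\mu$ of $F$ to crisp sets is a monotone measure. Applying the identity to each $x\in X$ in turn, and distributing minima over maxima, we get
\[
F(f)=\max_{E\subseteq X}\min\Big(\mu(E),\min_{x\in E}f(x)\Big)=\fint f\diff\mu.\qedhere
\]
\end{proof}

\section{Granularity of weighted fuzzy quantifier-based fuzzy rough sets}\label{sec:weighted}
In this section, we turn to proportional quantifiers. We first show that changing the t-norm does not repair WOWA for the usual models of ``most''. We then construct granular replacements, and finally we prove an obstruction for weighted Choquet models.

\subsection{Counterexamples for WOWA with an arbitrary t-norm}
The counterexamples in \cite{source} use the \L ukasiewicz t-norm. The following ones apply to every left-continuous t-norm. Their hypothesis on $\Lambda$ covers Zadeh's S-functions with a lower threshold in $(0,1)$.

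\begin{prop}\label{prop:wowa}
Let $\T$ be a left-continuous t-norm, and let $\Lambda$ be a continuous RIM quantifier with zero set $[0,\alpha]$, where $0<\alpha<1$. Then there is a finite universe on which neither the WOWAC nor the WOWAS lower approximation is granular for $\T$.
\end{prop}
\begin{proof}
Let $L$ denote either lower approximation of the crisp set $A$ constructed below.

Suppose first that $\T(a,b)>0$ whenever $a,b>0$, so that $\I(a,0)=0$ for $a>0$. Choose a rational $p\in(0,1)$ so close to $\alpha$ that $p/(2-p)<\alpha<2p/(1+p)$. Take $|A|/|X|=p$ and $R=R_{A,1/2}$. Then $\I(Rx,A)=A$ for all $x$. For $y\in A$ and $z\notin A$, we get $L(y)=\Lambda(2p/(1+p))>0$ and $L(z)=\Lambda(p/(2-p))=0$. Thus $\T(R(y,z),L(y))>L(z)$.

Otherwise, $\T(r,r)=0$ for some $r>0$. Let $X$ be the disjoint union of non-empty sets $A$, $E$ and $\{y\}$. Let $R$ equal $1$ within each of these sets, $r$ between $y$ and any other element, and $0$ between $A$ and $E$. This is a $\T$-equivalence relation. For $z\in E$,
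\[
L(z)\le\Lambda\Big(\frac{r}{r+|E|}\Big),\qquad L(y)\ge\Lambda\Big(\frac{r|A|}{1+r|A|+r|E|}\Big).
\]
Fix $|E|$ so large that the first bound is $0$. As $|A|\to\infty$, we have $L(y)\to1$, so $\T(r,L(y))\to r>0=L(z)$ by left-continuity.
\end{proof}

\subsection{Granular proportional models}
If $A$ is granular, each object $x$ confines $A(y)$ to the interval
\[
\big[\T(R(x,y),A(x)),\ \I(R(x,y),A(x))\big].
\]
These bounds are used for prediction in \cite{fgac}. For an inconsistent $A$, the intervals need not have a common point, and we let them vote. On the claim that $y$ has degree at least $s$, an object votes in favour if its interval lies in $[s,1]$, votes against if it lies in $[0,s)$, and abstains otherwise. Less similar objects have wider intervals and abstain more often, which produces the weighting.

The division into examples, counterexamples and irrelevant objects is familiar from fuzzy association rules \cite{dhp}. Level-wise evaluation with undecided elements occurs in Gl\"ockner's quantification models \cite{glockner}.

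\begin{defn}\label{def:voting}
Let $\Lambda$ be a RIM quantifier, let $A,B\in\FP(X)$ with $B$ normal, and let $s\in(0,1]$. Put
\[
p_s=|\{\T(B,A)\ge s\}|,\qquad q_s=|\{\I(B,A)<s\}|,\qquad v_s=\Lambda\Big(\frac{p_s}{p_s+q_s}\Big).
\]
The \emph{voting quantifiers} are
\[
VC_\Lambda(B,A)=\int_0^1v_s\diff s,\qquad VS_\Lambda(B,A)=\sup_{0<s\le1}\min(s,v_s),
\]
and
\[
VW_\Lambda(B,A)=\fint\I(B,A)\diff\mu^\Lambda_B,\qquad\text{where }\mu_B^\Lambda(E)=VS_\Lambda(B,E)\text{ for }E\subseteq X.
\]
\end{defn}
An element $x$ with $B(x)=1$ is counted in $p_s$ or in $q_s$, so the denominator is positive. The next lemma shows in particular that $VW_\Lambda$ is a weighted Sugeno model.

\begin{lem}\label{lem:double}
There is a monotone measure $\nu$ on the disjoint union $Y$ of two copies of $X$, independent of $A$ and $B$, such that
\[
VC_\Lambda(B,A)=\int f\diff\nu,\qquad VS_\Lambda(B,A)=\fint f\diff\nu,
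\]
where $f$ equals $\T(B,A)$ on the first copy and $\I(B,A)$ on the second. Both values lie between $\min_x\I(B(x),A(x))$ and $\max_x\T(B(x),A(x))$. Moreover, $\mu^\Lambda_B$ is a monotone measure.
\end{lem}
\begin{proof}
Write the subsets of $Y$ as pairs $(P,K)$ of subsets of $X$. Define $\nu(P,X)=1$, and
\[
\nu(P,K)=\Lambda\Big(\frac{|P|}{|P|+|X\setminus K|}\Big)\qquad\text{for }K\ne X.
\]
This is non-decreasing in both $P$ and $K$, with $\nu(\emptyset,\emptyset)=0$ and $\nu(X,X)=1$. Since $v_s=\nu(\{f\ge s\})$, the two formulas follow from \eqref{eq:choquet} and \eqref{eq:sugeno}.

If $s\le\min_x\I(B(x),A(x))$, then $q_s=0$ and $v_s=1$. If $s>\max_x\T(B(x),A(x))$, then $p_s=0$ and $v_s=0$. This proves the bounds, which give $\mu^\Lambda_B(\emptyset)=0$ and $\mu_B^\Lambda(X)=1$. Finally, $f$ is non-decreasing in $A$, so $\mu_B^\Lambda$ is monotone.
\end{proof}

\begin{thm}\label{thm:voting}
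Let $\T$ be a left-continuous t-norm and $\Lambda$ any RIM quantifier.
\begin{enumerate}[(a)]
\item The lower approximations of $VS_\Lambda$ and $VW_\Lambda$ are granular for $\T$. That of $VC_\Lambda$ has inconsistency at most $\delta(\T)$ for every $\T$-equivalence relation, and so it is granular if $\T$ is D-convex.
\item For non-empty crisp $B$ and arbitrary fuzzy $A$, the value $VC_\Lambda(B,A)$ is that of WOWAC, and $VS_\Lambda(B,A)=VW_\Lambda(B,A)$ is that of WOWAS. In particular, all three quantifiers are $\Lambda$-proportional.
\item None of the three values changes if an element $x$ with $B(x)=0$ is deleted from $X$.
\item If $\T$ is nilpotent, the weighted Sugeno model $VW_\Lambda$ has continuous weights.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Take $B=Ry$ in Lemma~\ref{lem:double}. By Proposition~\ref{prop:atoms}, each of the $2|X|$ values of $f$ is granular as a function of $y$. The measure $\nu$ does not depend on $y$. Lemma~\ref{lem:aggregate} therefore gives the statements about $VC_\Lambda$ and $VS_\Lambda$. By \eqref{eq:sugeno},
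\[
VW_\Lambda(Ry,A)=\max_{E\subseteq X}\min\Big(VS_\Lambda(Ry,E),\ \min_{x\in E}\I(R(x,y),A(x))\Big).
\]
As a function of $y$, this is a finite union of finite intersections of granular sets, so it is granular.

(b) For crisp $B$, we have $p_s=|B\cap\{A\ge s\}|=|B\cap\{\I(B,A)\ge s\}|$ and $p_s+q_s=|B|$. Thus $v_s$ is the WOWA measure of $\{\I(B,A)\ge s\}$, which proves the claim for $VC_\Lambda$ and $VS_\Lambda$. Taking $A=E$ crisp shows that $\mu_B^\Lambda$ is the WOWA measure, which proves it for $VW_\Lambda$.

(c) Such an element is counted in neither $p_s$ nor $q_s$. This settles $VC_\Lambda$ and $VS_\Lambda$. It also shows that $\mu_B^\Lambda(E)$ equals the measure of $E\setminus\{x\}$ computed in $X\setminus\{x\}$. The claim for $VW_\Lambda$ now follows from the level-set formula in \eqref{eq:sugeno}.

(d) For nilpotent $\T$, both $\T$ and $\I$ are continuous. By \eqref{eq:sugeno}, the Sugeno integral with respect to $\nu$ is continuous in its integrand. Hence $VS_\Lambda(B,E)$ is continuous in $B$.
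\end{proof}

\begin{cor}\label{cor:idempotent}
Let $\T$ be a left-continuous t-norm and $R$ a $\T$-equivalence relation. Let $Q=VS_\Lambda$, or let $Q=VC_\Lambda$ with $\T$ D-convex. Then $\low_{R,Q}(A)=A$ if and only if $A$ is granular. In particular, for every $A\in\FP(X)$,
\[
\low_{R,Q}\big(\low_{R,Q}(A)\big)=\low_{R,Q}(A)=\bigcup\big\{R_\lambda(x)\mid R_\lambda(x)\subseteq\low_{R,Q}(A)\big\}.
\]
\end{cor}
\begin{proof}
Lemma~\ref{lem:double} gives $\low_R(A)\le\low_{R,Q}(A)\le\upp_R(A)$, so granular sets are fixed by Proposition~\ref{prop:consistent}. Every set of the form $\low_{R,Q}(A)$ is granular by Theorem~\ref{thm:voting}(a).
\end{proof}

These two models thus remove all inconsistencies and leave consistent data unchanged. OWA-based FRS do not have the latter property in general. For instance, if $R$ is the identity relation, every $A$ is granular, but the lower approximation based on the arithmetic mean is $(A+|X|-1)/|X|$.

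\begin{example}
We revisit the counterexample for WOWAC from \cite{source}. It uses the \L ukasiewicz t-norm, $\Lambda(p)=p$, and
\[
A=[0,1,0],\qquad R=\begin{bmatrix}1&0.5&1\\0.5&1&0.5\\1&0.5&1\end{bmatrix}.
\]
WOWAC returns $[0.2,0.75,0.2]$, which violates \eqref{eq:lip}. At the first and third elements, $v_s=\frac13$ for $s\le\frac12$ and $v_s=0$ for $s>\frac12$. At the second element, the corresponding values are $1$ and $\frac13$. Hence $VC_\Lambda$ returns $[\frac16,\frac23,\frac16]$ and $VS_\Lambda$ returns $[\frac13,\frac12,\frac13]$. Both satisfy \eqref{eq:lip}.
\end{example}

\subsection{An obstruction for weighted Choquet models}
The quantifier $VC_\Lambda$ integrates $\T(B,A)$ together with $\I(B,A)$. We now ask whether $\I(B,A)$ alone would suffice, as it did for $VW_\Lambda$. Granularity only constrains pairs of fuzzy sets that are foresets of one relation. The next lemma removes this restriction by joining two fuzzy sets through a chain of such pairs. The relations in its proof are instances of Valverde's construction \cite{valverde}.

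\begin{lem}\label{lem:chain}
Let $Q$ be a binary quantifier and $A\in\FP(X)$. Suppose that $Q(\cdot,A)$ is continuous on the normal fuzzy sets, and that $\low_{R,Q}(A)$ is granular for every $\T_\theta$-equivalence relation $R$. If $B$ and $C$ both equal $1$ at two distinct elements $y$ and $z$, then
\[
|\theta Q(B,A)-\theta Q(C,A)|\le\max_{x}|\theta B(x)-\theta C(x)|.
\]
\end{lem}
\begin{proof}
Put $\beta=1-\theta B$, $\gamma=1-\theta C$ and $D=\max_x|\beta(x)-\gamma(x)|$. By continuity, we may assume that $\beta$ and $\gamma$ are positive outside $\{y,z\}$. Let $m$ be so large that $\varepsilon=D/m$ is at most each of these positive values.

For $0\le j\le m$, define $\beta_j=\beta+\frac jm(\gamma-\beta)$ outside $\{y,z\}$. Let $(\beta_j(y),\beta_j(z))$ be $(0,\varepsilon)$ for even $j$ and $(\varepsilon,0)$ for odd $j$. The fuzzy sets $B_j=\theta^{-1}(1-\beta_j)$ are normal, and for $j<m$ we have
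\begin{equation}\label{eq:triangle}
|\beta_j-\beta_{j+1}|\le\varepsilon\le\beta_j+\beta_{j+1}\qquad\text{on }X.
\end{equation}
Fix $j<m$, and write $\{y,z\}=\{u,v\}$ with $\beta_j(u)=\beta_{j+1}(v)=0$. Consider the pseudometric
\[
d(x,x')=\max\big(|\beta_j(x)-\beta_j(x')|,\ |\beta_{j+1}(x)-\beta_{j+1}(x')|\big).
\]
By \eqref{eq:triangle}, $d(x,u)=\max(\beta_j(x),|\beta_{j+1}(x)-\varepsilon|)=\beta_j(x)$. Likewise, $d(x,v)=\beta_{j+1}(x)$. So the $\T_\theta$-equivalence relation $R=\theta^{-1}(1-d)$ satisfies $Ru=B_j$, $Rv=B_{j+1}$ and $1-\theta R(u,v)=\varepsilon$. By \eqref{eq:lip},
\[
|\theta Q(B_j,A)-\theta Q(B_{j+1},A)|\le\varepsilon.
\]
Summing over $j$ gives $|\theta Q(B_0,A)-\theta Q(B_m,A)|\le D$. As $m\to\infty$, we have $B_0\to B$ and $B_m\to C$, and the result follows by continuity.
\end{proof}

\begin{thm}\label{thm:impossible}
Let $\T$ be a nilpotent t-norm, and let $\Lambda$ be a RIM quantifier that is continuous at $0$ and at $1$. There is an $n_0$ with the following property. If $|X|\ge n_0$ and $Q$ is a $\Lambda$-proportional weighted Choquet model on $X$ with continuous weights, then $\low_{R,Q}(A)$ fails to be granular for some $\T$-equivalence relation $R$ and some crisp set $A$. For the \L ukasiewicz t-norm and $\Lambda(p)=p$, one can take $n_0=129$.
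\end{thm}
\begin{proof}
Write $\T=\T_\theta$ and $c=\theta^{-1}(\frac12)$. Then $\T(c,1)=\I(c,0)=c>c^2$. By continuity, we can choose first $k\ge3$ and then $n_0>k$ such that
\begin{equation}\label{eq:choice}
\T\big(c,\Lambda(1-2/k)\big)>c^2+\I\big(c,\Lambda(k/n)\big)-c\qquad\text{for all }n\ge n_0.
\end{equation}
For the \L ukasiewicz t-norm, $\Lambda(p)=p$ and $k=16$, this holds as soon as $\frac38>\frac14+\frac{16}n$, that is, for $n\ge129$.

Let $|X|=n\ge n_0$, and suppose that the lower approximations of all crisp sets are granular for all $\T$-equivalence relations. Partition $X$ into $G_0,G_1,G_2$ with $|G_0|=2$ and $|G_0\cup G_1|=k$. Let $B$ equal $1$ on $G_0$ and $c$ elsewhere.

Every crisp $S\supseteq G_0$ satisfies $|\theta B-\theta S|\le\frac12$. Since $\I$ and the weights are continuous, so is $Q(\cdot,A)$. Lemma~\ref{lem:chain} therefore gives $|\theta Q(B,A)-\theta Q(S,A)|\le\frac12$ for crisp $A$. By proportionality, this means that
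\[
\T\Big(c,\Lambda\Big(\frac{|A\cap S|}{|S|}\Big)\Big)\le Q(B,A)\le\I\Big(c,\Lambda\Big(\frac{|A\cap S|}{|S|}\Big)\Big).
\]
The integrand $\I(B,A)$ equals $1$ on $A$, $0$ on $G_0\setminus A$, and $c$ elsewhere. We take for $(A,S)$ the pairs $(G_1\cup G_2,G_0)$, $(G_0\cup G_1,X)$ and $(G_1,G_0\cup G_1)$, and obtain in turn
\begin{align*}
\mu_B(G_1\cup G_2)&\le c,\\
c+(1-c)\,\mu_B(G_0\cup G_1)&\le\I\big(c,\Lambda(k/n)\big),\\
c\,\mu_B(G_1\cup G_2)+(1-c)\,\mu_B(G_1)&\ge\T\big(c,\Lambda(1-2/k)\big).
\end{align*}
Since $\mu_B(G_1)\le\mu_B(G_0\cup G_1)$, the first two inequalities bound the left side of the third by $c^2+\I(c,\Lambda(k/n))-c$. This contradicts \eqref{eq:choice}.
\end{proof}

Neither the continuity of the weights nor the nilpotency of $\T$ can be omitted.

\begin{example}[Discontinuous weights]
Let $\mu_B$ be the WOWA measure if $B$ is crisp. Otherwise, let it vanish on all proper subsets of $X$, so that the Choquet integral is the minimum. This model is $\Lambda$-proportional. If $Ry$ or $Rz$ is crisp, then $R(y,z)=0$ or $Ry=Rz$, and the consistency condition for $y,z$ is trivial. If neither is crisp, it is the condition for the classical lower approximation, which holds by Proposition~\ref{prop:atoms}. So the model is granular.
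\end{example}

\begin{example}[The product t-norm]
Let $\T$ be the product and $\Lambda(p)=p$, and take
\[
\mu_B(E)=\frac{\sum_{x\in E}\sqrt{B(x)}}{\sum_{x\in X}\sqrt{B(x)}}.
\]
The weighted Choquet model is $\Lambda$-proportional and has continuous weights. Since $\mu_B$ is additive,
\[
Q(B,A)=\frac{\sum_{x:B(x)>0}\min\big(\sqrt{B(x)},\,A(x)/\sqrt{B(x)}\big)}{\sum_x\sqrt{B(x)}}.
\]
If $r=R(y,z)>0$, then $r\cdot Ry\le Rz\le Ry/r$. Replacing $Ry$ by $Rz$ therefore multiplies the numerator by at least $\sqrt r$ and the denominator by at most $1/\sqrt r$. Hence $r\,Q(Ry,A)\le Q(Rz,A)$, and the model is granular on every universe.
\end{example}

\section{Conclusion and future work}\label{sec:conclusion}
We determined the worst-case inconsistency of Choquet-based FRS for every left-continuous t-norm. As a consequence, D-convexity is necessary as well as sufficient for granularity on all finite universes, and it suffices for all doubly subhomogeneous quantifiers. On at least three objects, the only idempotent unary quantifiers that are granular for all left-continuous t-norms are the Sugeno integrals.

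We also showed that weighting by the first argument is compatible with granularity. The voting quantifiers extend WOWA from crisp to fuzzy relations and are granular under the conditions known for the unweighted models. For nilpotent t-norms, continuous RIM quantifiers and large universes, a granular proportional model with continuous weights exists in the weighted Sugeno form, but not in the weighted Choquet form.

Two problems remain open. The first is to find all pairs $(\T,\Lambda)$ with $\T$ not nilpotent that admit a granular proportional weighted Choquet model with continuous weights. The second is to determine the exact inconsistency of a given Choquet model on a fixed universe. We have not tested the voting models on data, and their performance in classification and rule induction also remains to be studied.

\begin{thebibliography}{99}
\bibitem{pawlak} Z.~Pawlak, Rough sets, International Journal of Computer and Information Sciences 11 (1982) 341--356.
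\bibitem{dubois} D.~Dubois, H.~Prade, Rough fuzzy sets and fuzzy rough sets, International Journal of General Systems 17 (1990) 191--209.
\bibitem{fqfrs} A.~Theerens, C.~Cornelis, Fuzzy rough sets based on fuzzy quantification, Fuzzy Sets and Systems 473 (2023) 108704.
\bibitem{owa} C.~Cornelis, N.~Verbiest, R.~Jensen, Ordered weighted average based fuzzy rough sets, in: Rough Set and Knowledge Technology, Springer, 2010, pp.~78--85.
\bibitem{choquet} A.~Theerens, O.~U.~Lenz, C.~Cornelis, Choquet-based fuzzy rough sets, International Journal of Approximate Reasoning 146 (2022) 62--78.
\bibitem{degang} D.~Chen, Y.~Yang, H.~Wang, Granular computing based on fuzzy similarity relations, Soft Computing 15 (2011) 1161--1172.
\bibitem{wanghu} C.~Y.~Wang, B.~Q.~Hu, Granular variable precision fuzzy rough sets with general fuzzy relations, Fuzzy Sets and Systems 275 (2015) 39--57.
\bibitem{granapprox} M.~Palangeti\'c, C.~Cornelis, S.~Greco, R.~S\l owi\'nski, A novel machine learning approach to data inconsistency with respect to a fuzzy relation, arXiv:2111.13447 (2021).
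\bibitem{palangetic} M.~Palangeti\'c, C.~Cornelis, S.~Greco, R.~S\l owi\'nski, Granular representation of OWA-based fuzzy rough sets, Fuzzy Sets and Systems 440 (2022) 112--130.
\bibitem{source} A.~Theerens, C.~Cornelis, On the granular representation of fuzzy quantifier-based fuzzy rough sets, arXiv:2312.16704 (2023).
\bibitem{klement} E.~P.~Klement, R.~Mesiar, E.~Pap, Triangular Norms, Kluwer, 2000.
\bibitem{radzikowska} A.~M.~Radzikowska, E.~E.~Kerre, A comparative study of fuzzy rough sets, Fuzzy Sets and Systems 126 (2002) 137--155.
\bibitem{wangklir} Z.~Wang, G.~J.~Klir, Generalized Measure Theory, Springer, 2009.
\bibitem{marichal} J.-L.~Marichal, Weighted lattice polynomials, Discrete Mathematics 309 (2009) 814--820.
\bibitem{halas} R.~Hala\v{s}, R.~Mesiar, J.~P\'ocs, A new characterization of the discrete Sugeno integral, Information Fusion 29 (2016) 84--86.
\bibitem{fgac} M.~Palangeti\'c, C.~Cornelis, S.~Greco, R.~S\l owi\'nski, Fuzzy granular approximation classifier, arXiv:2206.01240 (2022).
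\bibitem{dhp} D.~Dubois, E.~H\"ullermeier, H.~Prade, A systematic approach to the assessment of fuzzy association rules, Data Mining and Knowledge Discovery 13 (2006) 167--192.
\bibitem{glockner} I.~Gl\"ockner, Fuzzy Quantifiers: A Computational Theory, Springer, 2006.
\bibitem{valverde} L.~Valverde, On the structure of F-indistinguishability operators, Fuzzy Sets and Systems 17 (1985) 313--328.
\end{thebibliography}
\end{document}
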